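# Mean Sensitivity of Constrained Linear $L_1$ Regression: Design-Free Bounds for Perturbations to Noisy Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case sensitivity of an $L_1$ (least absolute deviations) regression fit to its responses is unbounded over design matrices, even with one parameter and three observations. We show that its mean sensitivity is bounded uniformly in the design and the sample size. We assume that the linear model is correct and that its true parameter satisfies the linear constraints. We also assume independent errors with median zero, whose densities are bounded below near zero and bounded above by a decaying exponential. For any fixed perturbation $v$ of the responses, the expected change in the set of optimal fitted values is then at most $C_1\|v\|+C_2\|v\|^2$. The constants depend only on the bounds for the error densities, the number $p$ of parameters and the number of inequality constraints. No rank, uniqueness or nondegeneracy condition is imposed, and $v$ need not be small. Without inequality constraints, the local sensitivity exceeds $t$ with probability at most $e^{O(p)}/t$. Examples show that the exponential growth in $p$, the rate $1/t$ and the quadratic term are all necessary.

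**Key words:** sensitivity analysis, stability, $L_1$ regression, least absolute deviations, active set, base matrix, concentration function.

**AMS (MOS) subject classifications:** 62J05, 90C31, 60E15

**Abbreviated title:** Mean sensitivity of $L_1$ regression

## 1. Introduction

Let $y=X\beta^*+\varepsilon$ be a linear model with a fixed $n\times p$ design matrix $X$, whose rows are $x_i^T$. Suppose $\beta^*$ is known to lie in a polyhedron $\mathcal P\subseteq\mathbb R^p$, defined by linear equations and $n_{\mathcal I}$ linear inequalities. The constrained $L_1$ regression estimates are the solutions of

$$\text{minimize}\quad \sum_{i=1}^n|x_i^T\beta-y_i|\quad\text{subject to}\quad\beta\in\mathcal P. \tag{1.1}$$

We write $U(y)$ for the set of fitted vectors $X\beta$ given by these solutions. Throughout, $\|\cdot\|$ is the Euclidean norm and $d_H$ is the corresponding Hausdorff distance. Our subject is the size of $d_H(U(y+v),U(y))$ for a perturbation $v$. For least squares the analogous quantity is at most $\|v\|$, whatever the design.

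Narula and Wellington (1985) and Dupačová (1992) studied perturbations of the unconstrained problem by linear programming methods. Shi and Lukas (2005) treated the constrained problem. Their Theorem 3.1 concerns a nondegenerate optimal base point and perturbations below a threshold set by the inactive equations and constraints. It bounds the change in the estimate in terms of $\|D\|_\infty$, where $D$ is the inverse of the optimal base matrix. Since $D$ can be very large, they conclude that the stability is not uniform. See also Ellis (1998).

The restriction to small perturbations can be removed using general results on linear programs. The optimal set is a Lipschitz function of the right-hand side (Mangasarian and Shiau (1987)), and Camacho, Cánovas, Gfrerer and Parra (2023) determined the best Lipschitz constant exactly. Finzel and Li (1998) obtained a Lipschitz selection of best $L_1$ approximations from a polyhedron. Chaudhry, Monod and Yano (2026) give explicit bounds on Hoffman constants for the lasso and related problems. All these constants depend on submatrices of the data matrix. For (1.1) such dependence is unavoidable in a worst-case bound, even if $X$ is perfectly conditioned (Example 5.1).

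In a regression model, however, the optimal base is selected by the random errors. We prove that they select ill-conditioned bases rarely enough to restore uniform stability in the mean. We make the following assumption.

**Assumption A.** The true parameter $\beta^*$ lies in $\mathcal P$. The errors $\varepsilon_i$ are independent with median zero. For some $\omega>0$ and $L\ge1$, each $\varepsilon_i/\omega$ has a density $f_i$ with

$$f_i(t)\le Le^{-|t|}\ \ \text{for all }t,\qquad f_i(t)\ge 1/L\ \ \text{for }|t|\le1/L .$$

Normal, Laplace and logistic errors are included, as are finite scale mixtures of them. Let $N$ be the number of nonempty faces of $\mathcal P$, counting $\mathcal P$ itself. Thus $N\le2^{n_{\mathcal I}}$, and $N=1$ if there are no inequality constraints. Under Assumption A, Theorem 4.1 shows that for every $n$, every $X$ and every nonrandom $v$,

$$\mathbb E\,d_H\big(U(y+v),U(y)\big)\le N(Kp)^{3p/2}\|v\|+K\|v\|^2/\omega, \tag{1.2}$$

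where $K$ depends only on $L$. The theorem also bounds the mean and the tail of the local sensitivity, which in the nondegenerate case is formed from the rows of $D$. We know of no earlier bound for (1.1) that is linear in small $v$ and uniform in $X$ and $n$.

Our starting point is the exact density of an optimal base point, due in the unconstrained case to Koenker and Bassett (1978). Knight (2008) studied the asymptotic distribution of the covariates in the optimal base. We need finite-sample estimates valid for all designs. The main new ingredient is Lemma 3.2, an inequality of Bessel type for the probabilities that a random sum falls in the parallelepipeds spanned by the bases. In contrast to smoothed analyses such as that of Li and Singer (2018) for the lasso path, the design is not randomized.

Section 2 sets up the active set framework and expresses a finite change as an integral of local sensitivities. Section 3 contains the inequalities for random sums, and Section 4 proves the main theorem. Section 5 gives the lower bounds.

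## 2. Active set framework

We work with fitted values, so that the rank of $X$ plays no role. The set $C=X\mathcal P$ is a polyhedron of dimension at most $p$. It has at most $N$ nonempty faces, since their preimages in $\mathcal P$ are distinct faces. The set $U(y)$ is the nonempty polytope on which $\|u-y\|_1$ is minimal over $u\in C$.

For each nonempty face $F$ of $C$, of dimension $k$ say, fix a parametrization $u=u_0+Gb$, $b\in\mathbb R^k$, of its affine hull, where $G^TG=I_k$. The rows of $G$ are denoted by $g_j^T$, and $G_B$ is the submatrix with rows in $B$. A $k$-element set $B$ is a *base* of $G$ if $G_B$ is nonsingular. When $k=0$ the only base is empty, determinants equal 1, and integration over $\mathbb R^0$ is evaluation.

**Definition 2.1** The *base point* of a face $F$ and a base $B$ is
$$u_{F,B}(y)=u_0+GG_B^{-1}(y-u_0)_B.$$
The pair $(F,B)$ is *optimal at $y$* if this point belongs to $U(y)$ and to the relative interior of $F$. For $v\in\mathbb R^n$ put

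$$\gamma_{F,B}(v)=\sum_{i\in B}|v_i|\,\|G_B^{-1}e_i\|,\qquad \Gamma(y,v)=\max\{\gamma_{F,B}(v):(F,B)\text{ is optimal at }y\},$$

where $e_i$ is the coordinate vector of $\mathbb R^B$ indexed by $i$. We call $\Gamma$ the *local sensitivity*.

Suppose $X$ has rank $p$ and the solution is unique and nondegenerate. Then $\Gamma(y,v)=\sum_i|v_i|\,\|Xd_i\|$, where $i$ runs over the active equations and $d_i^T$ is the corresponding row of the matrix $D$ of Shi and Lukas (2005).

The next lemma is a form of the usual parametric programming argument.

**Lemma 2.1** (1) Every vertex of $U(y)$ is the base point of a pair that is optimal at $y$.

(2) For all $y$ and $v$,
$$d_H\big(U(y+v),U(y)\big)\le\int_0^1\Gamma(y+tv,v)\,dt. \tag{2.1}$$

(3) For almost every $y$, every $v$ and all sufficiently small $\alpha>0$,
$$d_H\big(U(y+\Delta y),U(y)\big)\le\alpha\,\Gamma(y,v)\quad\text{whenever }|\Delta y_i|\le\alpha|v_i|\text{ for all }i. \tag{2.2}$$

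**Proof** (1) Let $u$ be a vertex of $U(y)$, let $F$ be the face containing $u$ in its relative interior, and let $\mathcal A=\{i:u_i=y_i\}$. Suppose $G_{\mathcal A}b=0$ with $b\ne0$. The objective is then affine, hence constant, on a short segment of $F$ centred at $u$ in the direction $Gb$. This is impossible at a vertex. So $\mathcal A$ contains a base.

(2) The optimal set of a linear program with fixed matrix and cost is Lipschitz in the right-hand side, for the Hausdorff distance, wherever it is nonempty (Mangasarian and Shiau (1987); see also Camacho et al. (2023)). Hence, for a unit vector $a$, the function
$$h(t)=\max\{a^Tu:u\in U(y+tv)\}$$
is continuous. By (1), at each $t$ it equals one of the finitely many affine functions $a^Tu_{F,B}(y+tv)$, with $(F,B)$ optimal at $y+tv$.

Remove the finitely many $t$ at which two distinct such functions agree. On each remaining interval, $h$ coincides with a single one of them. Its slope satisfies $|a^TGG_B^{-1}v_B|\le\Gamma(y+tv,v)$. Integrating and taking the supremum over $a$ gives (2.1).

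(3) The set of $y$ at which a given pair is optimal is semialgebraic, so its boundary has measure zero. Thus the family of optimal pairs is constant near almost every $y$. Now apply (2.1) to $\Delta y$. ■

## 3. Random sums and base parallelepipeds

In this section $G$ is any $n\times k$ matrix and $0<\tau\le1$. Let $M_j^+,M_j^-$, $1\le j\le n$, be independent Poisson variables with mean $\tau$, and put

$$\eta_j=M_j^+-M_j^-,\qquad R=\sum_j\eta_jg_j .$$

The characteristic function of $R$ is

$$\Psi_\tau(\xi)=\exp\Big(-2\tau\sum_j(1-\cos g_j^T\xi)\Big).$$

Majorizing the characteristic function of a signed sum by one of this form is a standard device; see Halász (1977). With $Q=[-1,1]^k$, define for each base $B$

$$Z_B=G_B^TQ,\qquad q_B=\int_Q\Psi_\tau(G_B^{-1}t)\,dt .$$

Sums over $B$ run over bases. We begin with a version of the inequalities of Esseen (1966).

**Lemma 3.1** Let $\nu$ be a finite complex measure on $\mathbb R^k$ with Fourier transform $\hat\nu$, and let $I=\int_Q|\hat\nu(G_B^{-1}t)|\,dt$.

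(1) If $\nu\ge0$, then $\nu(z+Z_B)\le14^kI$ for every $z$.

(2) If $\hat\nu\ge0$, then $I\le14^k|\nu|(\tfrac12Z_B)$.

**Proof** By a linear change of variables we may take $G_B=I_k$. The function
$$\int_Qe^{\mathrm it^Tx}\prod_l(1-|t_l|)\,dt=\prod_l\Big(\frac{\sin(x_l/2)}{x_l/2}\Big)^2$$
is nonnegative and is at least $0.9^k$ on $Q$. Integrating its translate by $z$ against $\nu$ proves (1).

The function $\phi(x)=\prod_l(1-2|x_l|)_+$ is bounded by the indicator of $\frac12Q$. Its transform is nonnegative and is at least $0.48^k$ on $Q$. So (2) follows from $\int\phi\,d\nu=(2\pi)^{-k}\int\hat\phi\,\hat\nu$. ■

For $k=1$, the next lemma is essentially the fact that the squared influences of a linear threshold function have bounded sum, a consequence of Bessel's inequality. Its proof uses the exponential moment argument behind the level-1 inequality (see O'Donnell (2014), Chapter 5), applied conditionally and one dimension at a time.

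**Lemma 3.2** For every $n\times k$ matrix $G$,
$$\sum_Bq_B^2\le(42/\tau)^{2k}(k!)^3 .$$

**Proof** For $0\le r\le k$, a superscript $(r)$ denotes truncation to the first $r$ coordinates. Let $\mathcal B_r$ be the family of bases of the matrix formed by the first $r$ columns of $G$. For $B\in\mathcal B_r$, define $Z_B\subset\mathbb R^r$ and $q_B$ using that matrix.

*Step 1: a formula for the indicator of $Z_B$.* For $A\in\mathcal B_{r-1}$, let $\ell_A$ be the linear form on $\mathbb R^r$ that vanishes at $g_j^{(r)}$ for $j\in A$ and equals 1 at the last coordinate vector. Put
$$\varphi_A(z)=\mathbf 1\{z^{(r-1)}\in Z_A\}\,\operatorname{sign}\ell_A(z),\qquad z\in\mathbb R^r .$$
For $B\in\mathcal B_r$ and all $z$ outside finitely many hyperplanes,

$$\mathbf 1_{Z_B}(z)=\frac12\sum_{i}\operatorname{sign}\ell_{B\setminus i}(g_i^{(r)})\Big[\varphi_{B\setminus i}(z+g_i^{(r)})-\varphi_{B\setminus i}(z-g_i^{(r)})\Big], \tag{3.1}$$

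where the sum is over those $i\in B$ with $B\setminus i\in\mathcal B_{r-1}$.

To see this, call the last coordinate direction vertical. The nonvertical facets of $Z_B$ are those centred at $\pm g_i^{(r)}$ for these $i$. The value $\varphi_{B\setminus i}(z\mp g_i^{(r)})$ is $0$ if the vertical line through $z$ misses the corresponding facet. Otherwise it is $1$ or $-1$ according as $z$ is above or below the facet. The signs in (3.1) give weight $\frac12$ to lower facets and $-\frac12$ to upper facets. A generic vertical line meets either no facet, or one of each kind. In the second case the two terms add to 1 when $z$ is between the facets, and cancel otherwise.

*Step 2: choice of a shift.* Choose $\zeta\in\mathbb R^k$ so small that $\zeta^{(r)}\in\frac12Z_B$ for all $r$ and all $B\in\mathcal B_r$. Since $R$ takes countably many values, we can also arrange that $Y_r=R^{(r)}-\zeta^{(r)}$ never lies on an exceptional hyperplane of Step 1. Put
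$$P_B=\mathbb P(Y_r\in Z_B),\qquad P_\emptyset=1 .$$
If $R^{(r)}\in\frac12Z_B$, then $Y_r\in Z_B$. Hence $P_B>0$, and Lemma 3.1(2) gives

$$q_B\le14^rP_B,\qquad B\in\mathcal B_r. \tag{3.2}$$

*Step 3: a conditional moment bound.* Fix $A\in\mathcal B_{r-1}$ and a unit vector $w\in\mathbb R^n$, and let $E_A$ be the event $Y_{r-1}\in Z_A$. The positive measure $\mathbb E[e^{w^T\eta};R^{(r-1)}\in\cdot\,]$ has a transform of modulus
$$\exp\Big(2\tau\sum_j(\cosh w_j\cos t_j-1)\Big),\qquad t_j=\xi^Tg_j^{(r-1)} .$$
Since $|w_j|\le1$, we have $\cosh w_j\cos t_j-1\le w_j^2+(\cos t_j-1)$. The modulus is therefore at most $e^2$ times the characteristic function of $R^{(r-1)}$. Applying Lemma 3.1(1) for $w$ and $-w$, and then (3.2), we get
$$\mathbb E[e^{|w^T\eta|};E_A]\le2e^2\,14^{r-1}q_A\le2e^2\,14^{2r-2}P_A .$$
Jensen's inequality, conditional on $E_A$, gives $\mathbb E[|w^T\eta|;E_A]\le6rP_A$.

Put $m_{A,i}=\mathbb E[\eta_i\varphi_A(Y_r)]$. As $|\varphi_A(Y_r)|\le\mathbf 1_{E_A}$ and $w$ was arbitrary,

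$$\sum_{i=1}^nm_{A,i}^2\le36r^2P_A^2. \tag{3.3}$$

*Step 4: induction.* A Poisson variable $M$ with mean $\tau$ satisfies $\mathbb E[Mh(M)]=\tau\,\mathbb E\,h(M+1)$. Therefore
$$m_{A,i}=\tau\,\mathbb E\big[\varphi_A(Y_r+g_i^{(r)})-\varphi_A(Y_r-g_i^{(r)})\big].$$
Taking expectations in (3.1) at $z=Y_r$ gives $P_B\le(2\tau)^{-1}\sum_i|m_{B\setminus i,i}|$. This sum has at most $r$ terms, so by the Cauchy–Schwarz inequality and (3.3),
$$\sum_{B\in\mathcal B_r}P_B^2\le\frac r{4\tau^2}\sum_{A\in\mathcal B_{r-1}}\sum_{i=1}^nm_{A,i}^2\le\frac{9r^3}{\tau^2}\sum_{A\in\mathcal B_{r-1}}P_A^2 .$$
Iterating from $r=k$ down to $r=1$ and using (3.2) completes the proof. ■

The remaining two lemmas are used for the tail bound, where we want a constant that is only exponential in $k$. Part (1) of Lemma 3.4 is also used for the mean.

**Lemma 3.3** If $G^TG=I_k$, then
$$\sum_B|\det G_B|\,\mathbb P(R\in\tfrac12Z_B)\le\tau^{-k/2}.$$

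**Proof** Let $A$ be any matrix with $k$ columns and rows $a_j^T$. For a base $J$ of $A$, put $T_J=\sum_{j\notin J}\sigma_ja_j$, where the $\sigma_j$ are independent uniform signs, and let $O_J$ be the interior of $A_J^TQ$. We claim that

$$\sum_J|\det A_J|\,\mathbb P(T_J\in O_J)\le(2/\sqrt\pi)^k\sqrt{\det A^TA}. \tag{3.4}$$

We may assume that $A$ has rank $k$. Consider unconstrained $L_1$ regression with design $A$ and independent responses having distribution function $e^t/(2\cosh t)$. Let $\mathcal O_J$ be the following event: the point $b$ interpolating the responses in $J$ has nonzero residuals outside $J$, and $\sum_{j\notin J}s_ja_j\in O_J$, where $s_j$ are the signs of these residuals.

On $\mathcal O_J$, the point $b$ is the unique minimizer and its active set is $J$. So these events are disjoint. Changing variables from the responses in $J$ to $b$, and writing $u=Ab$, we find
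$$\mathbb P(\mathcal O_J)=|\det A_J|\int\prod_{i\in J}\frac1{2\cosh^2u_i}\prod_{j\notin J}\frac1{\cosh u_j}\;\mathbb E\big[e^{b^TT_J};T_J\in O_J\big]\,db .$$
By symmetry, the expectation is at least $\mathbb P(T_J\in O_J)$. Since $\cosh t\le e^{t^2/2}$, the products are together at least $2^{-k}e^{-\|Ab\|^2}$. Integrating and using $\sum_J\mathbb P(\mathcal O_J)\le1$ proves (3.4).

Now let $A$ contain $M_j=M_j^++M_j^-$ copies of each row $g_j^T$, and take expectations in (3.4). A base $B$ of $G$ gives $\prod_{i\in B}M_i$ bases of $A$. By the Poisson identity in Step 4 above, the left side has mean
$$(2\tau)^k\sum_B|\det G_B|\,\mathbb P(R\in\operatorname{int}Z_B).$$
By the Cauchy–Binet formula, $\mathbb E\det A^TA=(2\tau)^k$. Jensen's inequality now gives the lemma, with the bound $(2/(\pi\tau))^{k/2}$. ■

**Lemma 3.4** Let $k\ge1$, $G^TG=I_k$ and $\|v\|=1$, and put $\gamma_B=\sum_{i\in B}|v_i|\,\|G_B^{-1}e_i\|$. Then:

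(1) $\sum_B(\det G_B)^2\gamma_B^2\le k^2$.

(2) For every $t>0$, $\ \sum_{B:\gamma_B>t}|\det G_B|\,q_B\le(80/\tau)^k/t$.

**Proof** For $1\le l\le k$, let $H$ be $G$ with column $l$ deleted, and put
$$w_B^l=\sum_{i\in B}v_i^2(\det H_{B\setminus i})^2 .$$
The cofactor formula and the Cauchy–Schwarz inequality give

$$(\det G_B)^2\gamma_B^2\le k\sum_{l=1}^kw_B^l. \tag{3.5}$$

For any set $T$ of rows, the Cauchy–Binet formula gives

$$\sum_{B\subseteq T}w_B^l\le\det(H_T^TH_T). \tag{3.6}$$

Taking $T=\{1,\dots,n\}$ proves (1).

Put $s=t/k$. If $\gamma_B>t$, then by (3.5) we have $w_B^l>s^2(\det G_B)^2$ for some $l$. Fix $l$, and let $\Sigma_l$ be the sum of $|\det G_B|q_B$ over the bases with this property. Define
$$T=T(\xi)=\{j:|g_j^T\xi|\le1\},\qquad\Delta(\xi)=\det(H_T^TH_T).$$
Since $q_B=|\det G_B|\int\Psi_\tau(\xi)\mathbf 1\{B\subseteq T(\xi)\}\,d\xi$, the Cauchy–Binet formula and (3.6) yield
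$$\Sigma_l\le\int\Psi_\tau(\xi)\min\{\det(G_T^TG_T),\,s^{-2}\Delta(\xi)\}\,d\xi .$$

Replacing column $l$ of $G$ by $G\xi$ multiplies $\det(G_T^TG_T)$ by $\xi_l^2$. Hence
$$\xi_l^2\det(G_T^TG_T)\le\Delta(\xi)\sum_{j\in T}(g_j^T\xi)^2\le3\Delta(\xi)\sum_j(1-\cos g_j^T\xi).$$
Using $3xe^{-\tau x}\le2/\tau$, we obtain

$$\Sigma_l\le\frac2\tau\int\min\{\xi_l^{-2},s^{-2}\}\,\Psi_{\tau/2}(\xi)\,\Delta(\xi)\,d\xi. \tag{3.7}$$

Fix $\xi_l$ and integrate over the other coordinates $\xi'$. Expand $\Delta=\sum_{A\subseteq T}(\det H_A)^2$ over the bases $A$ of $H$. Let $\xi^A$ be the vector with $l$th coordinate $\xi_l$ and with $g_j^T\xi^A=0$ for $j\in A$. Then $A\subseteq T(\xi)$ if and only if $\xi'-(\xi^A)'\in H_A^{-1}[-1,1]^{k-1}$.

Construct $R$ with parameter $\tau/2$, and let $R'$ be $R$ without its $l$th coordinate. The complex measure $\mathbb E[e^{\mathrm iR^T\xi^A};R'\in\cdot\,]$ has a nonnegative transform, namely a translate of a restriction of $\Psi_{\tau/2}$. Its variation is dominated by the law of $R'$. Lemmas 3.1(2) and 3.3, applied to $H$, therefore give
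$$\int\Psi_{\tau/2}\,\Delta\,d\xi'\le14^{k-1}\sum_A|\det H_A|\,\mathbb P\big(R'\in\tfrac12H_A^T[-1,1]^{k-1}\big)\le(20/\tau)^{k-1}.$$

The integral of $\min\{\xi_l^{-2},s^{-2}\}$ over $\xi_l$ is $4/s$. Summing (3.7) over $l$ gives the bound $8k^2(20/\tau)^{k-1}/(\tau t)$. Since $k^2\le4^{k-1}$, this proves (2). ■

## 4. Perturbations to response variable values

Assumption A is in force throughout this section. Translating and scaling $y$ and $C$, we take $X\beta^*=0\in C$ and $\omega=1$ in the proofs. We allow a fixed shift $m\in\mathbb R^n$ of the responses. Put
$$\rho(t)=\min\{t^2,|t|\},\qquad\varrho(u)=\sum_j\rho(u_j).$$
First we treat a single observation.

**Lemma 4.1** There are $\kappa,c,\tau\in(0,1)$, depending only on $L$, with the following property. Let $\varepsilon$ be one of the errors, with density $f$. For real $u,m,t$, put $\sigma=\operatorname{sign}(u-m-\varepsilon)$ and
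$$\Theta=\exp\big(-c\rho(u)+5L^2m^2-2\tau(1-\cos t)\big).$$
Then
$$\big|\mathbb E\,e^{-\kappa\sigma u+\mathrm i\sigma t/2}\big|\le\Theta\qquad\text{and}\qquad e^{\kappa|u|}f(u-m)\le8L\,\Theta. \tag{4.1}$$

**Proof** Take
$$w_0=8+6\log L,\qquad\kappa=\frac1{L^2w_0}\le\frac18,\qquad c=\frac{\kappa^2}8,\qquad\tau=\frac{\kappa^2}{256L^2}.$$
The second inequality follows from $f(u-m)\le Le^{|m|-|u|}$, $|m|\le1+m^2$ and $4\tau\le1$.

For the first, let $w=u-m$ and $\theta=\mathbb E\sigma$. We use Hoeffding's inequality in the form $\mathbb Ee^{\lambda\sigma}\le e^{\lambda\theta+\lambda^2/2}$. We claim that

$$\mathbb Ee^{-2\kappa\sigma w}\le e^{-2\kappa^2\rho(w)}. \tag{4.2}$$

By reflection we may assume $w\ge0$. If $w\le w_0$, then $\theta\ge(2/L)\min\{w,1/L\}\ge2\kappa w$, and Hoeffding's inequality gives (4.2). If $w\ge w_0$, then $\mathbb P(\sigma=-1)\le Le^{-w}$ and $Le^{-w/2}\le L^{-2}\le\kappa w$. The left side of (4.2) is then at most $e^{-2\kappa w}(1+Le^{-w/2})\le e^{-\kappa w}$, which again suffices.

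We also have $|\theta|\le2L\sqrt{\rho(w)}$. By the Cauchy–Schwarz inequality, (4.2) and Hoeffding's inequality,
$$\mu:=\mathbb Ee^{-\kappa\sigma u}\le\exp\big(-\kappa^2\rho(w)+\kappa|\theta m|+\kappa^2m^2\big)\le\exp\big(-\tfrac12\kappa^2\rho(w)+3L^2m^2\big).$$

Let $\chi$ be the modulus in (4.1). Direct calculation gives
$$\chi^2=\mu^2-\tfrac12(1-\theta^2)(1-\cos t).$$
If $|w|\le1/(4L)$ and $|m|\le1$, then $|\theta|\le\frac12$ and $\mu^2\le2$, so $\chi\le\mu\exp(-\frac3{32}(1-\cos t))$. Otherwise $\frac14\kappa^2\rho(w)+m^2\ge4\tau\ge2\tau(1-\cos t)$, and we use $\chi\le\mu$. In both cases
$$\chi\le\exp\big(-\tfrac14\kappa^2\rho(w)+4L^2m^2-2\tau(1-\cos t)\big).$$
Finally, $\sqrt\rho$ is subadditive, so $\rho(u)\le2\rho(w)+2m^2$. This gives (4.1). ■

From now on $q_B$ is defined with this value of $\tau$ and with the matrix $G$ of the face under consideration.

**Lemma 4.2** There is $K_1\ge1$, depending only on $L$, such that the following holds. If $y=m+\varepsilon$, $F$ is a face of dimension $k$, and $B$ is a base, then
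$$\mathbb E\big[e^{c\varrho(u_{F,B}(y))/2};\ (F,B)\text{ is optimal at }y\big]\le K_1^k\,e^{5L^2\|m\|^2}\,|\det G_B|\,q_B. \tag{4.3}$$

**Proof** As in Koenker and Bassett (1978), write the base point as $u=u_0+Gb$ and change variables from $y_B$ to $b$. The density of $b$ is $|\det G_B|\prod_{i\in B}f_i(u_i-m_i)$. Given $b$, the signs $\sigma_j=\operatorname{sign}(u_j-y_j)$, $j\notin B$, are independent and almost surely nonzero.

If $(F,B)$ is optimal, then
$$\sum_{j\notin B}\sigma_jg_j\in Z_B\qquad\text{and}\qquad\sum_{j\notin B}\sigma_ju_j\le\sum_{i\in B}|u_i| .$$
The first condition is optimality within the affine hull of $F$. The second says that the feasible direction $-u$, which points towards $0\in C$, is not a descent direction.

It follows that the product of $\prod_{i\in B}f_i(u_i-m_i)$ and the conditional probability of optimality is at most $\nu(Z_B)$, where
$$\nu(\cdot)=\prod_{i\in B}e^{\kappa|u_i|}f_i(u_i-m_i)\;\mathbb E\Big[\exp\Big(-\kappa\sum_{j\notin B}\sigma_ju_j\Big);\ \frac12\sum_{j\notin B}\sigma_jg_j\in\cdot\;\Big].$$
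Applying (4.1) to each index $j$ with $t=g_j^T\xi$, we get
$$|\hat\nu(\xi)|\le(8L)^ke^{-c\varrho(u)+5L^2\|m\|^2}\,\Psi_\tau(\xi).$$
By Lemma 3.1(1), the left side of (4.3) is therefore at most
$$(112L)^ke^{5L^2\|m\|^2}|\det G_B|\,q_B\int_{\mathbb R^k}e^{-c\varrho(u_0+Gb)/2}\,db .$$

To bound the integral we use the Brascamp–Lieb inequality in the form given by Ball (1989). It states that if $\theta_j$ are unit vectors and $h_j>0$ satisfy $\sum_jh_j\theta_j\theta_j^T=I_k$, then for nonnegative integrable $\phi_j$,
$$\int\prod_j\phi_j(\theta_j^Tb)^{h_j}\,db\le\prod_j\Big(\int\phi_j\Big)^{h_j}.$$
Zero rows of $G$ contribute factors at most 1 and can be dropped. For the other rows take
$$h_j=\|g_j\|^2,\qquad\theta_j=g_j/\|g_j\|,\qquad\phi_j(s)=\exp\big(-c\rho(u_{0j}+\sqrt{h_j}\,s)/(2h_j)\big).$$
Since $h_j\le1$, we have $\rho(\sqrt{h_j}\,s)\ge h_j\rho(s)$, and so $\int\phi_j\le\int e^{-c\rho/2}$. As $\sum_jh_j=k$, the lemma holds with $K_1=112L\int e^{-c\rho/2}$. ■

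We can now prove the main result. Put
$$\Lambda=\min\{p^3,\,1+n/p\}^{p/2}\le p^{3p/2}.$$

**Theorem 4.1** Suppose Assumption A holds. There is a constant $K$, depending only on $L$, such that for every $n\times p$ matrix $X$, every nonrandom $v\in\mathbb R^n$ and every $t>0$,

$$\mathbb E\,\Gamma(y,v)\le NK^p\Lambda\,\|v\|, \tag{4.4}$$

$$\mathbb P\big(\Gamma(y,v)>t\|v\|\big)\le NK^p/t, \tag{4.5}$$

$$\mathbb E\,d_H\big(U(y+v),U(y)\big)\le NK^p\Lambda\,\|v\|+K\|v\|^2/\omega. \tag{4.6}$$

**Proof** We may assume $v\ne0$. For a face of dimension $k\le p$, we have $q_B\le2^k$, and the number of bases is at most $\binom{n+p}p\le(e(1+n/p))^p$. Together with Lemma 3.2, this gives

$$\Big(\sum_Bq_B^2\Big)^{1/2}\le K_2^p\Lambda, \tag{4.7}$$

where $K_2\ge1$ depends only on $L$.

By Lemma 4.2, the probability that $(F,B)$ is optimal at $m+\varepsilon$ is at most the right side of (4.3). Bound the maximum defining $\Gamma$ by the sum over optimal pairs. The Cauchy–Schwarz inequality, Lemma 3.4(1) and (4.7) then give

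$$\mathbb E\,\Gamma(m+\varepsilon,v)\le e^{5L^2\|m\|^2}K_1^p\sum_F\sum_B\gamma_{F,B}(v)|\det G_B|\,q_B\le e^{5L^2\|m\|^2}Np(K_1K_2)^p\Lambda\,\|v\|. \tag{4.8}$$

Taking $m=0$ proves (4.4). For (4.5), sum the same probabilities over the pairs with $\gamma_{F,B}(v)>t\|v\|$ and apply Lemma 3.4(2). Faces of dimension zero contribute nothing to either sum.

If $\|v\|\le1$, then (4.6) follows from (2.1) and (4.8), with $m=tv$ for $0\le t\le1$.

Suppose now that $\|v\|>1$. Let $\varrho^*$ be the largest value of $\varrho$ at the base point of a pair that is optimal at $m+\varepsilon$. Sum (4.3) over all pairs, and use (4.7) and $\sum_B(\det G_B)^2=1$. We obtain
$$\mathbb E\,e^{c\varrho^*/2}\le e^{5L^2\|m\|^2}N(K_1K_2)^p\Lambda .$$
Every vector satisfies $\|u\|\le\sqrt{\varrho(u)}+\varrho(u)\le1+2\varrho(u)$, and the norm attains its maximum over a polytope at a vertex. By Lemma 2.1(1) and Jensen's inequality,
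$$\mathbb E\max_{u\in U(m+\varepsilon)}\|u\|\le1+\frac4c\Big(5L^2\|m\|^2+\log\big(N(K_1K_2)^p\Lambda\big)\Big).$$
The distance in (4.6) is at most the sum of these maxima for $m=0$ and $m=v$. Since $\log x\le x$ and $\|v\|>1$, this proves (4.6) for a suitable $K$. ■

**Remark 4.1** (1) If $X$ has rank $p$ and least singular value $s_{\min}$, then $\|\Delta\beta\|_1\le\sqrt p\,\|X\Delta\beta\|/s_{\min}$. Take $v=(1,\dots,1)^T$ in (2.2) and (4.4). The local rate from $\|\Delta y\|_\infty$ to $\|\Delta\beta\|_1$, which is the quantity bounded in Theorem 3.1 of Shi and Lukas (2005), then has mean at most
$$NK^p\Lambda\sqrt{np}\,/s_{\min}.$$
So the conditioning of the base matrix is replaced by that of the whole design, as for least squares. For a correctly specified trigonometric polynomial fitted at the points $i/n$, with $n$ greater than twice its degree, we have $s_{\min}^2\ge n/2$. The mean rate is then bounded independently of $n$.

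(2) Through (2.2), the bounds (4.4) and (4.5) cover all sufficiently small perturbations in a fixed box, including those that depend on $y$. In (4.6) the perturbation may have any size, but it is fixed in advance.

(3) We do not treat errors with polynomial tails or perturbations to $X$, and we make no claim that the factor $N$ is sharp.

## 5. Examples and lower bounds

In this section there are no constraints, $\beta^*=0$, and the errors are independent standard normal variables. Assumption A then holds with $\omega=1$ and $L=4$.

**Example 5.1** *The rate $1/t$.*

Let $X=(1,1,\delta)^T$ with $0<\delta<1$. The estimate is the median of $y_1$, $y_2$ and $y_3/\delta$. Consider the event
$$y_1<-1,\qquad y_2>1,\qquad|y_3|<\delta .$$
Its probability is at least $c_0\delta$ for an absolute constant $c_0>0$, and on it $\Gamma(y,e_3)>1/\delta$. So the worst-case Lipschitz constant is unbounded over these designs, although each has condition number 1. The rate $1/t$ in (4.5) cannot be improved, and no moment of $\Gamma$ of order greater than one is bounded uniformly in $X$.

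**Example 5.2** *The quadratic term.*

Let $n=M+1$, $X=(1,4/M,\dots,4/M)^T$ and $v=(0,2,\dots,2)^T$. Write $\Phi$ for the standard normal distribution function, and let $M\to\infty$.

At $\beta=M/8$, the slope of the unperturbed objective is at least
$$-1+\frac4M\sum_{j>1}\operatorname{sign}(\tfrac12-\varepsilon_j)\longrightarrow-1+4\big(2\Phi(\tfrac12)-1\big)>0 .$$
At $\beta=M/4$, the slope of the perturbed objective is at most
$$1+\frac4M\sum_{j>1}\operatorname{sign}(-1-\varepsilon_j)\longrightarrow1-4\big(2\Phi(1)-1\big)<0 .$$
With probability tending to one, therefore, $d_H(U(y+v),U(y))\ge M/8=\|v\|^2/32$. Thus the second term in (4.6) is needed even when $p=1$.

Our last result shows that the constants must grow exponentially with $p$. The construction iterates a tent map. The idea comes from the deformed cubes used to obtain exponential lower bounds in parametric optimization (Goldfarb (1994); Gärtner, Jaggi and Maria (2012)). The additional difficulty here is that the responses are pure noise, so the cube has to be built from them.

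**Theorem 5.1** There are constants $a>1$ and $c_1>0$ with the following property. For every $p$ there are a design of rank $p$ with $n\le3p$, and a coordinate vector $v$, such that under standard normal errors
$$\sup_{t>0}t\,\mathbb P\big(\Gamma(y,v)>t\big)\ge c_1a^p,\qquad\liminf_{\alpha\downarrow0}\frac{\mathbb E\,d_H(U(y+\alpha v),U(y))}\alpha\ge c_1a^p .$$

**Proof** Let $\mu=\mathbb E\max\{\varepsilon_1,\varepsilon_2\}=1/\sqrt\pi$. Given $M$ independent pairs $(y_j,y_j')$ of errors, put
$$b^-=\frac1{M\mu}\sum_j\min\{y_j,y_j'\},\qquad b=\frac1{M\mu}\sum_j\max\{y_j,y_j'\}.$$
Call this block of pairs *good* if $|b^-+1|<1/40$ and $|b-1|<1/40$. Fix $M$ so large that $\mu\sqrt M\ge1$ and a block is good with probability at least $0.9$.

*The design.* For $r\ge1$, take parameters $h,z_0,\dots,z_r$ and the $2r$ linear forms
$$\ell_{k,s}=\tfrac15\big(\tfrac32s\,z_{k-1}-z_k+4h\big),\qquad1\le k\le r,\quad s=\pm1 .$$
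For each form $\ell$, introduce new parameters $w_1,\dots,w_{M-1}$ and put $w_M=M\mu\ell-\sum_{j<M}w_j$. Add a block of $2M$ equations, in which $w_j$ is the fitted value for both $y_j$ and $y_j'$. After minimizing over the $w_j$, this block contributes
$$\text{const}+2M\mu\operatorname{dist}(\ell,[b^-,b]) \tag{5.1}$$
to the objective. We write $b_{k,s}$ for the value of $b$ in the block of $\ell_{k,s}$.

Add three more equations, with fitted values $z_0$, $h$ and $\frac13\sum_{k=1}^r4^{-k}z_k$, and with responses $y_a$, $y_b$ and $y_c$ respectively. The design has $p=(2M-1)r+2$ columns and $n=4Mr+3\le3p$ rows. It has full rank, since the fitted values determine all the parameters.

*The solution.* Let $\mathcal G$ be the open event that all blocks are good and
$$|y_a|<1,\qquad|y_b-1|<1/40,\qquad y_c<-1 .$$
Its probability is at least $c_2(0.81)^r$ for an absolute constant $c_2>0$. On $\mathcal G$, define $h^*=y_b$, $z_0^*=y_a$ and

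$$z_k^*=\max_{s=\pm1}\big\{\tfrac32s\,z_{k-1}^*+4h^*-5b_{k,s}\big\}. \tag{5.2}$$

Almost surely each maximum is attained at a unique sign $s_k$. Since $|4h^*-5b_{k,s}+1|<9/40$, induction gives $|z_k^*|\le3/2$. At $(h^*,z^*)$ we therefore have $0<\ell_{k,s}\le b_{k,s}$, with equality on the right for $s=s_k$. So all the distances in (5.1) vanish there.

Define $\lambda_r=5\cdot4^{-r}$ and $\lambda_k=5\cdot4^{-k}+\frac32s_{k+1}\lambda_{k+1}$ for $1\le k<r$. Backward induction gives $2\cdot4^{-k}\le\lambda_k\le8\cdot4^{-k}$. Comparing coefficients,
$$\sum_{k=1}^r4^{-k}z_k=\lambda_0z_0+\lambda_*h-\sum_{k=1}^r\lambda_k\ell_{k,s_k},$$
where $\lambda_0=\frac3{10}s_1\lambda_1$ and $\lambda_*=\frac45\sum_{k=1}^r\lambda_k$ both have modulus less than 3.

The residual of the equation for $y_c$ is positive at $(h^*,z^*)$. Put $\delta_k=\ell_{k,s_k}-b_{k,s_k}$. The objective at $(h,z)$, minimized over the block parameters, thus exceeds its value at $(h^*,z^*)$ by at least
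$$|z_0-y_a|+|h-y_b|+2M\mu\sum_k(\delta_k)_++\frac13\Big(\lambda_0(z_0-y_a)+\lambda_*(h-y_b)-\sum_k\lambda_k\delta_k\Big).$$
This is positive unless $z_0=y_a$, $h=y_b$ and all $\delta_k=0$. Hence every solution has $(h,z)=(h^*,z^*)$.

*The sensitivity.* Let $v$ be the coordinate vector of $y_a$. By (5.2), adding a small $\alpha>0$ to $y_a$ changes $z_{r-1}^*$ by $\pm(3/2)^{r-1}\alpha$. Now $\frac35z_{r-1}=\ell_{r,1}-\ell_{r,-1}$. This difference is a linear function of the fitted vector, of norm at most $1/(\mu\sqrt M)\le1$. So, almost surely on $\mathcal G$ and for all small $\alpha$,
$$d_H\big(U(y+\alpha v),U(y)\big)\ge\tfrac25(3/2)^r\alpha .$$
By (2.2), also $\Gamma(y,v)\ge\frac25(3/2)^r$.

Since $1.5\times0.81>1.2$, both quantities in the theorem are at least a constant times $1.2^r$; for the second we use Fatou's lemma. Other values of $p$ are obtained by appending parameters, each with one equation of its own. For the finitely many smaller $p$ we use the identity design and reduce $c_1$. The theorem follows with $a=1.2^{1/(2M-1)}$. ■

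**Remark 5.1** For unconstrained problems with normal errors, Theorems 4.1 and 5.1 show that the best constant in (4.5) is $e^{\Theta(p)}$. The same is true of the linear coefficients in (4.4) and (4.6) over designs with $n\le3p$. For unrestricted $n$, we have placed these coefficients only between $e^{\Omega(p)}$ and $e^{O(p\log p)}$. Whether the logarithm can be removed is left open.
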